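\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\def\bc{\mathbf{c}}
\def\bX{\mathbf{X}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cC{\mathcal{C}}
\def\um{\underline{m}}
\def\eps{\varepsilon}

\begin{document}

\title{Minimax Learning Rates for Simple Kriging\\ from Irregular Sites}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A Kriging rule is usually learned from one realization of a random field, observed at sites that the statistician does not choose. We determine how accurately this can be done in the nonparametric framework of Siviero, Chautru and Cl\'emen\c{c}on. An isotropic Gaussian field on the unit square, with an unknown Lipschitz covariance of range $\theta$, must be predicted everywhere from $d$ inputs with a well-conditioned covariance matrix. An independent realization, observed at $n$ sites, is available for training. For every quasi-uniform set of training sites, we prove that the minimax excess of integrated risk at confidence level $1-\delta$ is, up to constant factors,
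\[
d\,\theta^2\,\min\left\{1,\ \theta^2\log(1/\delta)+(n\theta^2)^{-2}\right\},
\]
where the factor $d\theta^2$ is always bounded. The upper bound is obtained with a plug-in rule and is proved for arbitrary training sites, in terms of their mesh only. When $\theta$ is of order $n^{-1/3}$, it is $O(n^{-2/3})$ uniformly in $d$. This result replaces the bound of order $d^2\sqrt{\log(n)/n}$ previously stated for regular grids, which we show no rule can satisfy when $\theta$ is fixed. Exponentially decaying covariances are covered up to logarithmic factors.
\end{abstract}

\section{Introduction}

Statistical learning theory measures a predictive rule by its excess risk, and asks how small the latter can be made with a given sample. For linear regression with independent data, the answer is well known. Spatial data raise two further difficulties. Nearby observations are redundant, so that their number is a poor measure of the information available. In addition, the distances between training sites are not those at which the covariance is needed for prediction, so that the missing values must be interpolated.

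Siviero, Chautru and Cl\'emen\c{c}on \cite{SCC} formulated \emph{simple Kriging} as such a learning problem. A realization of an isotropic Gaussian field, with compactly supported covariance $c$ of class $\mathcal C^1$, is observed on a dyadic grid of $n$ points in $[0,1]^2$. It is used to build a rule that predicts a new realization from $d$ inputs. Their Theorem~1 states that, with probability $1-\delta$, the excess risk of a plug-in rule is at most of order
\begin{equation}\label{eq:scc}
d^2\sqrt{\log(4n/\delta)/n}+d^2\,\|c'\|_\infty/(\sqrt n-1).
\end{equation}
They give no lower bound, and they leave open the cases of irregular sites, of growing domains and of covariances with unbounded range.

This article gives the exact order of the minimax excess risk, with the range $\theta$ of the covariance as a parameter. If the training sites have mesh $\Delta\le\theta$, we construct a plug-in rule whose excess risk is at most of order
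\begin{equation}\label{eq:ours}
d\theta^2\left\{\theta^2\log(e/\delta)+(\Delta/\theta)^4\right\}.
\end{equation}
The training sites are arbitrary, the factor $d^2$ is replaced by the bounded factor $d\theta^2$, and there is no $\log n$. On a grid, the ratio $\Delta/\theta$ corresponds to $\|c'\|_\infty/(\sqrt n-1)$ in \eqref{eq:scc}, and it now appears to the fourth power. We prove matching lower bounds for every quasi-uniform training set, valid for nonlinear rules as well. In particular, the first term of \eqref{eq:ours}, which does not depend on $n$, cannot be removed. Hence \emph{the bound \eqref{eq:scc} is false as stated}, and \eqref{eq:ours} is the best bound that can take its place. This last fact is a quantitative form of the classical inconsistency of covariance estimation in a fixed domain \cite{IR,Lahiri,Stein,Zhang}. The main difficulty lies in the exponent $4$. Since the excess risk is quadratic in the estimation error, the exponent $2$ is natural, and it cannot be exceeded without isotropy. To double it, we combine two facts: an isotropic covariance gains half a derivative away from the origin, and the distances between the training sites are much more finely spaced than the sites themselves.

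Section~\ref{sec:back} sets up the problem. The results are stated in Section~\ref{sec:main}, specialized to several sampling schemes in Section~\ref{sec:ex} and discussed in Section~\ref{sec:concl}. All proofs are in the Appendix, followed by comments on related work.

\section{Theoretical Background}\label{sec:back}

The Euclidean norm is denoted by $\|\cdot\|$, and the operator and Frobenius norms by $\|\cdot\|_{op}$ and $\|\cdot\|_F$. For a function $c$ on $\R_+$, we set $\cF c(\xi)=\int_{\R^2}e^{-i\langle\xi,x\rangle}c(\|x\|)\,dx$. All squares are closed, with sides parallel to the axes. The letters $C$ and $\gamma$ stand for positive constants that may change from line to line. They depend only on the parameters $B$, $D$ and $\um$ introduced below, and are absolute in statements that do not involve these parameters.

\subsection{Simple Kriging as a Learning Problem}

Let $S=[0,1]^2$, let $s_1,\ldots,s_d\in S$ be the input sites and let $\theta\in(0,1/4]$.

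\begin{assumption}\label{A1}
The field $X$ is the restriction to $S$ of a centered Gaussian field on $\R^2$ with $Cov(X_s,X_t)=c(\|s-t\|)$.
\end{assumption}
\begin{assumption}\label{A2}
We have $c(0)\le B$ and $c(0)-c(h)\le Dh/\theta$ for all $h\ge0$.
\end{assumption}
\begin{assumption}\label{A3}
We have $c(h)=0$ for all $h\ge\theta$.
\end{assumption}
\begin{assumption}\label{A4}
The eigenvalues of $\Sigma=(c(\|s_i-s_j\|))_{i,j\le d}$ are at least $\um>0$.
\end{assumption}

Given $\theta$, $\um$ and the input sites, we denote by $\cC(B,D)$ the class of covariances that satisfy these assumptions. They are those of \cite{SCC} with the scale $\theta$ made explicit, except that we need no condition on the spectral density, no differentiability and no upper bound on the spectrum of $\Sigma$. Several results hold when Assumption~\ref{A3} is weakened to
\begin{equation}\label{eq:decay}
|c(h)|\le B\min\{1,(\theta/h)^3\}\qquad\text{for all }h>0.
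\end{equation}

\noindent{\bf Excess risk.} Set $\bX=(X_{s_i})_{i\le d}$ and $\bc(s)=(c(\|s-s_i\|))_{i\le d}$. The risk of a measurable map $f:S\times\R^d\to\R$ is $L_S(f)=\int_S\E_X[(f(s,\bX)-X_s)^2]\,ds$. It is minimized by the conditional mean $f^*(s,\bX)=\langle\Lambda^*(s),\bX\rangle$, where $\Lambda^*(s)=\Sigma^{-1}\bc(s)$. By orthogonality, the excess risk is
\begin{equation}\label{eq:excess}
\cE_c(f):=L_S(f)-L_S(f^*)=\int_S\E_X\left[(f(s,\bX)-f^*(s,\bX))^2\right]ds.
\end{equation}

\noindent{\bf Training data.} An independent copy $X'$ of $X$ is observed at $n\ge2$ distinct sites $\sigma_1,\ldots,\sigma_n\in S$. A \emph{learning rule} is a map $f$ that depends measurably on these observations, so that $\cE_c(f)$ is a random variable. The training sites have \emph{mesh} $\Delta$ if every square of side $\Delta$ included in $S$ contains one of them. Their \emph{separation} is $\underline\Delta=\min_{i\ne j}\|\sigma_i-\sigma_j\|$. For the dyadic grid of \cite{SCC}, $\Delta=\underline\Delta=1/(\sqrt n-1)$.

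\begin{remark}{\sc (Asymptotic regimes)}
After a change of unit, the field has range $1$ and is observed in a square of side $1/\theta$. Bounds that are explicit in $\theta$ and $\Delta$ therefore cover the in-fill, out-fill and hybrid regimes at once.
\end{remark}

\subsection{Isotropic Covariance Functions}

By Schoenberg's theorem \cite{Schoenberg}, a continuous isotropic covariance on $\R^2$ can be written as
\begin{equation}\label{eq:schoenberg}
c(h)=\int_{[0,\infty)}J_0(hu)\,\mu(du),
\end{equation}
where $\mu$ is a finite positive measure and $J_0$ is the Bessel function of order $0$. The standard bounds for Bessel functions and the identity $J_0''=(J_2-J_0)/2$ give
\begin{equation}\label{eq:bessel}
|J_0(x)|\le1\quad\text{and}\quad|J_0(x)|+|J_0''(x)|\le Cx^{-1/2}\qquad\text{for all }x>0.
\end{equation}
It is well known that this decay makes $c$ smoother away from the origin than at the origin \cite{Schoenberg,Gneiting}. We use the following form of this principle, proved in the Appendix.

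\begin{lemma}\label{lem:interp}
Let Assumptions~\ref{A1}--\ref{A2} hold and let $0\le h_0<h_1$. On $[h_0,h_1]$, the function $c$ differs from its affine interpolant at $h_0$ and $h_1$ by at most $C\theta^{-1}(h_1-h_0)^{3/2}h_1^{-1/2}$.
\end{lemma}

\section{Main Results}\label{sec:main}

We first reduce the prediction problem to an estimation problem. We then estimate the covariance from arbitrary sites, and finally state the upper and lower bounds for the excess risk.

\subsection{Viewing the Excess Risk as a Squared Estimation Error}

\noindent{\bf Plug-in rules.} Given an estimate $\widehat c$ of $c$, define $\widehat\Sigma$ and $\widehat\bc(s)$ by substituting $\widehat c$ for $c$. Let $\widetilde\Sigma$ be obtained from $\widehat\Sigma$ by raising to $\um/2$ the eigenvalues that are below this level, and set
\begin{equation}\label{eq:rule}
\widehat\Lambda(s)=\widetilde\Sigma^{-1}\widehat\bc(s),\qquad\widehat f(s,\mathbf x)=\langle\widehat\Lambda(s),\mathbf x\rangle.
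\end{equation}
With $h_{ij}=\|s_i-s_j\|$, let $\nu$ be the measure on $\R_+$ defined by
\[
\int\phi\,d\nu=d\int_0^\infty\phi(h)\,h\,dh+\theta^2\sum_{i,j\le d}\phi(h_{ij}).
\]

\begin{lemma}\label{lem:stab}
Under Assumptions~\ref{A1}, \ref{A2}, \ref{A4} and \eqref{eq:decay}, we have $d\theta^2\le C$ and, for any measurable $\widehat c$,
\[
\cE_c(\widehat f)\le C\int(\widehat c-c)^2\,d\nu.
\]
\end{lemma}

This bound is deterministic and involves no supremum over the lags. This matters because the error is largest at lags smaller than $\Delta$, which carry little weight.

\subsection{Covariance Estimation from Irregular Sites}

\noindent{\bf The estimator.} Fix a cut-off $r\in[\theta,1/4]$ and suppose that $\Delta\le\theta$. Divide $S$ into $N=\lfloor1/(4r)\rfloor^2$ equal squares, called cells, whose side lies in $[4r,8r]$. For a cell $V$, let $\cH_V$ be the set of distances between training sites of $V$, including $0$. For $h\in\cH_V$, let $\widehat c_V(h)$ be the average of the products $X'_{\sigma_i}X'_{\sigma_j}$ over the pairs of sites of $V$ at distance $h$. Extend $\widehat c_V$ by linear interpolation between consecutive elements of $\cH_V$. This defines $\widehat c_V$ on $[0,r]$, because $\max\cH_V\ge4r-2\Delta>r$. Finally, set
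\begin{equation}\label{eq:est}
\widehat c(h)=\frac1N\sum_V\widehat c_V(h)\quad\text{if }h\le r,\qquad\widehat c(h)=0\quad\text{if }h>r.
\end{equation}
No distance needs to be observed more than once, and there is no bandwidth to select.

\medskip
\noindent{\bf Gaps between observed lags.} By Lemma~\ref{lem:interp}, the bias of \eqref{eq:est} is governed by the gaps of the sets $\cH_V$.

\begin{proposition}\label{prop:gaps}
Let $V$ be a square of side $\ell\ge4\Delta$, and let $P\subset V$ be a finite set that meets every square of side $\Delta$ included in $V$. Set $\cH=\{\|p-p'\|:p,p'\in P\}$. Let $g(h)$ be the length of the connected component of $\R_+\setminus\cH$ that contains $h$, with $g=0$ on $\cH$. Then
\[
g(h)\le\min\{3\Delta,\ C\Delta^{4/3}h^{-1/3}\}\quad\text{for }0<h\le\ell/4,\qquad\text{and}\qquad\int_0^{\ell/4}g(h)^3\,dh\le C\Delta^4.
\]
\end{proposition}

The proof assembles known tools from the theory of distance sets. The splitting into low and high frequencies follows Bourgain \cite{Bourgain}, and was applied to well-distributed sets by Kolountzakis \cite{Kol}. The uniform bound on high frequencies is that of Falconer \cite{Falconer} and of Mattila and Sj\"olin \cite{MS}. The mean square bound uses Mattila's integral \cite{Mattila}, with an estimate of circular means of the kind given by Iosevich and Rudnev \cite{IRu}. Together with Lemma~\ref{lem:interp}, it yields the following result.

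\begin{proposition}\label{prop:est}
Let Assumptions~\ref{A1}--\ref{A2} and \eqref{eq:decay} hold, with $\Delta\le\theta\le r\le1/4$. On $[0,r]$, set $\beta=\E\widehat c-c$ and $\zeta=\widehat c-\E\widehat c$.
\begin{enumerate}
\item[(i)] We have $\beta(0)=0$,
\[
|\beta(h)|\le C\frac\Delta\theta\min\Big\{1,\frac\Delta h\Big\}\quad\text{for }0<h\le r,\qquad\int_0^r\beta(h)^2\,h\,dh\le C\frac{\Delta^4}{\theta^2}.
\]
\item[(ii)] For all $h\in[0,r]$ and $q\ge2$, we have $(\E|\zeta(h)|^q)^{1/q}\le C(r\sqrt q+r^2q)$.
\end{enumerate}
\end{proposition}

\subsection{Optimal Excess Risk Bounds}

\noindent{\bf Upper bounds.} The two assertions below replace the two assertions of \cite[Theorem 1]{SCC}.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{A1}--\ref{A4} hold and let the training sites be any set with mesh $\Delta\le\theta$. Let $\widehat f$ be defined by \eqref{eq:rule}--\eqref{eq:est} with $r=\theta$, and let $\delta\in(0,1)$.
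\begin{enumerate}
\item[(i)] If $\eta:=\theta\sqrt{\log(en/\delta)}+\Delta/\theta\le\gamma$, then with probability at least $1-\delta$,
\[
\widetilde\Sigma=\widehat\Sigma\qquad\text{and}\qquad\sup_{s\in S}\|\widehat\Lambda(s)-\Lambda^*(s)\|\le C\eta.
\]
\item[(ii)] If $\theta^2\log(e/\delta)\le1$, then with probability at least $1-\delta$,
\[
\cE_c(\widehat f)\le C\,d\theta^2\left\{\theta^2\log(e/\delta)+(\Delta/\theta)^4\right\}.
\]
Moreover, $\E[\cE_c(\widehat f)]\le Cd\theta^2\{\theta^2+(\Delta/\theta)^4\}$.
\end{enumerate}
\end{theorem}

On the event in (i), $\widehat\Lambda(s)$ minimizes $\lambda\mapsto\lambda^\top\widehat\Sigma\lambda-2\widehat\bc(s)^\top\lambda$, so that $\widehat f$ is an empirical risk minimizer in the sense of \cite{SCC}.

\medskip
\noindent{\bf Lower bounds.} The next result holds for each given configuration of input and training sites. Its only hypothesis is that the class is nonempty with some room to spare.

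\begin{theorem}\label{thm:lower}
Suppose that $\cC(B/2,D/2)$ is not empty and let $\delta\in(0,1/8]$. For any training sites and any learning rule $f$, there exists $c\in\cC(B,D)$ such that, with probability larger than $\delta$,
\[
\cE_c(f)\ge\gamma\,d\theta^2\min\left\{1,\ \theta^2\log(1/\delta)+(\underline\Delta/\theta)^4\right\}.
\]
\end{theorem}

The proof compares two covariances that differ by a bump, placed at a lag of order $\theta$ for the first term and below the smallest positive observed lag for the second one. Call the training sites \emph{quasi-uniform}, with constant $Q$, if $\Delta\le Q/\sqrt n$ and $\underline\Delta\ge1/(Q\sqrt n)$. Dyadic grids have this property with $Q=2$.

\begin{corollary}\label{cor:minimax}
Under the hypotheses of Theorem~\ref{thm:lower}, for any quasi-uniform training sites,
\[
\inf\Big\{t:\ \exists f,\ \sup_{c\in\cC(B,D)}\PP(\cE_c(f)>t)\le\delta\Big\}\ \asymp\ d\theta^2\min\left\{1,\ \theta^2\log(1/\delta)+(n\theta^2)^{-2}\right\},
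\]
where the implied constants depend only on $B$, $D$, $\um$ and $Q$.
\end{corollary}

\begin{corollary}\label{cor:false}
Let $d=1$. There exist $\gamma>0$ and two covariances, each satisfying Assumptions 1--7 of \cite{SCC}, with the following property. For every $n$, any training sites and any learning rule $f$, we have $\PP(\cE_c(f)\ge\gamma)>1/8$ for at least one of them. In particular, Theorem~1 of \cite{SCC} does not hold.
\end{corollary}

\begin{remark}{\sc (On the proof of \eqref{eq:scc})}
The argument of \cite{SCC} relies on its Lemma~5, which bounds the spectrum of the covariance matrix of the training sample from above and below, uniformly in $n$. However, its Assumption~5 concerns the lattice $\Z^2$ and not the grid of step $\Delta$. For a fixed continuous covariance, the largest eigenvalue is of order $n$. Postulating the conclusion of that lemma does not help. Two neighbouring sites show that the smallest eigenvalue is at most $c(0)-c(\Delta)\le\|c'\|_\infty/(\sqrt n-1)$, so that the second term of \eqref{eq:scc} would stay bounded away from zero.
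\end{remark}

\begin{remark}\label{rem:aniso}{\sc (Role of isotropy)}
If isotropy is dropped, no rule has an excess risk of smaller order than $d\theta^2(\Delta/\theta)^2$ on a dyadic grid with $\Delta\le\theta$, even when the input sites are $\theta$-separated. The two covariances that show this are given in Appendix~\ref{app:cor}.
\end{remark}

\noindent{\bf Covariances with unbounded range.} A larger cut-off allows us to dispense with Assumption~\ref{A3}.

\begin{theorem}\label{thm:tail}
Let Assumptions~\ref{A1}, \ref{A2}, \ref{A4} and \eqref{eq:decay} hold. Let $\Delta\le\theta\le r\le1/4$, $R=r/\theta$ and $\delta\in(0,1)$ with $r^2\log(e/\delta)\le1$. With probability at least $1-\delta$,
\[
\cE_c(\widehat f)\le C\,d\theta^2\Big\{R^4\theta^2\log(e/\delta)+\log(eR)\,(\Delta/\theta)^4+\sup_{h>r}|c(h)|\Big\}.
\]
\end{theorem}

\section{Illustrative Examples}\label{sec:ex}

In this section $\delta$ is fixed and the input sites form a grid of step $\theta$. Then $d\theta^2\asymp1$, which is the least favourable case.

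\medskip
\noindent{\bf Quasi-uniform sites.} The minimax rate is $\min\{1,\theta^2+(n\theta^2)^{-2}\}$. It does not tend to zero in the in-fill regime, where $\theta$ is fixed, nor in the out-fill regime, where $n\theta^2$ is fixed. It is $o(n^{-1/2})$ exactly when $n^{-3/8}\ll\theta\ll n^{-1/4}$, and its smallest order is $n^{-2/3}$, reached for $\theta\asymp n^{-1/3}$. Thus, in a domain made of $N$ cells of the size of the range, about $\sqrt N$ sites per cell are necessary and sufficient to reach the order of accuracy of arbitrarily dense sampling.

\medskip
\noindent{\bf Random sites.} Let the $\sigma_i$'s be i.i.d.\ uniform on $S$ and independent of $X'$. Divide $S$ into $k^2$ equal squares. With probability at least $1-k^2e^{-n/k^2}$, none of them is empty, and the sites then have mesh $2/k$. Applied conditionally on the sites, Theorem~\ref{thm:upper} gives an excess risk of order at most $\theta^2+(\log n)^2(n\theta^2)^{-2}$ when $n\theta^2\ge C\log(n/\delta)$.

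\medskip
\noindent{\bf Usual covariance models.} The truncated power law, cubic and spherical models simulated in \cite{SCC} satisfy Assumptions~\ref{A1}--\ref{A3}. The exponential and Gaussian models, and the Mat\'ern models of smoothness at least $1/2$, satisfy Assumption~\ref{A2} and are $O(e^{-h/\theta})$. Under Assumption~\ref{A4} and for small $\theta$, Theorem~\ref{thm:tail} with $r=2\theta\log(1/\theta)$ gives them the rate $\theta^2\log^4(1/\theta)+(\Delta/\theta)^4\log\log(1/\theta)$.

\section{Conclusion}\label{sec:concl}

The difficulty of learning a simple Kriging rule is determined by the number $\theta^{-2}$ of correlation cells in the domain and by the number $n\theta^2$ of sites per cell. All quasi-uniform training sets are equivalent in this respect, whether or not they are grids. Some questions remain open. Our rule uses $\theta$ and $\um$. Like \cite{SCC}, we exclude clustered input sites through Assumption~\ref{A4}. We do not know whether the logarithmic factors obtained for unbounded ranges are necessary, nor how much can be gained from training sets that are not quasi-uniform.

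\begin{thebibliography}{99}
\bibitem{Bourgain} Bourgain, J.: A Szemer\'edi type theorem for sets of positive density in $\R^k$. Israel J. Math. 54, 307--316 (1986)
\bibitem{Falconer} Falconer, K.J.: On the Hausdorff dimensions of distance sets. Mathematika 32, 206--212 (1985)
\bibitem{Gneiting} Gneiting, T.: On the derivatives of radial positive definite functions. J. Math. Anal. Appl. 236, 86--93 (1999)
\bibitem{HP} Hall, P., Patil, P.: Properties of nonparametric estimators of autocovariance for stationary random fields. Probab. Theory Related Fields 99, 399--424 (1994)
\bibitem{IR} Ibragimov, I.A., Rozanov, Y.A.: Gaussian Random Processes. Springer (1978)
\bibitem{IRu} Iosevich, A., Rudnev, M.: Distance measures for well-distributed sets. Discrete Comput. Geom. 38, 61--80 (2007)
\bibitem{KSH} Kartsioukas, R., Stoev, S., Hsing, T.: Spectral density estimation of function-valued spatial processes. arXiv:2302.02247 (2023)
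\bibitem{Kol} Kolountzakis, M.N.: Distance sets corresponding to convex bodies. Geom. Funct. Anal. 14, 734--744 (2004)
\bibitem{Lahiri} Lahiri, S.N.: On inconsistency of estimators based on spatial data under infill asymptotics. Sankhy\=a A 58, 403--417 (1996)
\bibitem{Mattila} Mattila, P.: Spherical averages of Fourier transforms of measures with finite energy; dimension of intersections and distance sets. Mathematika 34, 207--228 (1987)
\bibitem{MS} Mattila, P., Sj\"olin, P.: Regularity of distance measures and sets. Math. Nachr. 204, 157--162 (1999)
\bibitem{PY} Putter, H., Young, G.A.: On the effect of covariance function estimation on the accuracy of kriging predictors. Bernoulli 7, 421--438 (2001)
\bibitem{Schoenberg} Schoenberg, I.J.: Metric spaces and completely monotone functions. Ann. of Math. 39, 811--841 (1938)
\bibitem{SCC} Siviero, E., Chautru, E., Cl\'emen\c{c}on, S.: A statistical learning view of simple Kriging. arXiv:2202.07365 (2022). A journal version appeared in TEST (2024); all statements and numbers quoted here are those of the arXiv text.
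\bibitem{Stein} Stein, M.L.: Interpolation of Spatial Data: Some Theory for Kriging. Springer (1999)
\bibitem{Tsy} Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer (2009)
\bibitem{WG} Wang, Y., Ghosh, S.K.: Nonparametric estimation of isotropic covariance function. arXiv:2604.22320 (2026)
\bibitem{Zhang} Zhang, H.: Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. J. Amer. Statist. Assoc. 99, 250--261 (2004)
\end{thebibliography}

\appendix

\bigskip
\noindent Appendix~A collects auxiliary results, Appendix~B proves the results of the main text, and Appendix~C discusses related work.

\section{Auxiliary Results}

\subsection{Geometry of the Input Sites}

\begin{lemma}\label{lem:sites}
Let Assumptions~\ref{A1}, \ref{A2}, \ref{A4} and \eqref{eq:decay} hold and set $\kappa=\min\{1,\um/D\}$. Then $h_{ij}\ge\kappa\theta$ for $i\ne j$, and any disc of radius $t\theta$ with $t\ge1$ contains at most $Ct^2$ input sites. Moreover,
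\[
\sup_{s\in\R^2}\sum_{i\le d}|c(\|s-s_i\|)|\le C,\qquad\|\Sigma\|_{op}\le C,\qquad\int_0^\infty|c(h)|\,h\,dh\le C\theta^2.
\]
\end{lemma}
\begin{proof}
For $i\ne j$, we have $2\um\le Var(X_{s_i}-X_{s_j})=2(c(0)-c(h_{ij}))\le2Dh_{ij}/\theta$. The counting bound follows by comparing areas. Splitting into dyadic annuli around $s$ and using \eqref{eq:decay}, we bound the sum by $C\sum_{k\ge0}4^k8^{-k}$. The norm $\|\Sigma\|_{op}$ is at most the largest absolute row sum. The last bound follows from \eqref{eq:decay}.\qed
\end{proof}

\subsection{A Large Sieve Inequality}

The following inequality is classical.

\begin{lemma}\label{lem:sieve}
Let $p_k\in k+[0,1]^2$ and $a_k\in\mathbb C$, for $k$ in a finite subset of $\Z^2$. For any square $U$ of side $1$,
\[
\int_U\Big|\sum_ka_ke^{-i\langle\xi,p_k\rangle}\Big|^2d\xi\le C\sum_k|a_k|^2.
\]
\end{lemma}
\begin{proof}
If $\xi_0$ is the center of $U$, the indicator of $U$ is at most $e^{1/4}e^{-\|\xi-\xi_0\|^2/2}$. The integral is therefore at most $2\pi e^{1/4}\sum_{k,l}|a_k||a_l|e^{-\|p_k-p_l\|^2/2}$. Conclude with $2|a_k||a_l|\le|a_k|^2+|a_l|^2$ and $\|p_k-p_l\|\ge\|k-l\|-\sqrt2$.\qed
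\end{proof}

\subsection{Askey's Covariance}

The next bound is also classical.

\begin{lemma}\label{lem:askey}
The function $a(h)=(1-h)_+^2$ satisfies $\cF a(\xi)\asymp(1+\|\xi\|)^{-3}$ on $\R^2$.
\end{lemma}
\begin{proof}
At a frequency of norm $u$, the Fourier transform of $a(\|\cdot\|)$ in $\R^3$ is
\[
A_3(u)=\frac{4\pi}u\int_0^1h(1-h)^2\sin(uh)\,dh=\frac{8\pi(2+\cos u)}{u^5}\Big(u-\frac{3\sin u}{2+\cos u}\Big).
\]
The last factor vanishes at $0$ and has derivative $(1-\cos u)^2/(2+\cos u)^2$, so it is positive for $u>0$. It is equivalent to $u$ at infinity. As $A_3$ is continuous and $A_3(0)>0$, we get $A_3(u)\asymp(1+u)^{-4}$. Restriction to a plane gives $\cF a(\xi)=(2\pi)^{-1}\int_\R A_3\big(\sqrt{\|\xi\|^2+t^2}\big)\,dt$, and the claim follows.\qed
\end{proof}

\subsection{Kullback--Leibler Divergence between Training Samples}

\begin{lemma}\label{lem:kl}
Let $c_0$ and $c_1$ be continuous isotropic covariances on $\R^2$ that vanish on $[1,\infty)$. Suppose that $\cF c_0>0$ and that $z=\cF c_1/\cF c_0-1$ satisfies $|z|\le1/2$. For any training sites in $S$, the corresponding laws of the training sample satisfy
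\[
KL(P_1,P_0)\le\frac12\sum_{k\in\Z^2}z(\pi k)^2.
\]
\end{lemma}
\begin{proof}
The periodic function $x\mapsto\sum_{m\in\Z^2}c_j(\|x+2m\|)$ equals $c_j(\|x\|)$ on $[-1,1]^2$. It is continuous and its Fourier coefficients $v_j(k)=\cF c_j(\pi k)/4$ are positive, hence summable. Let $\Z^2_+$ contain one element of each pair $\{k,-k\}$ with $k\ne0$. If the $W_k$'s are independent with laws $\mathcal N(0,v_j(k))$, then
\[
W_0+\sqrt2\sum_{k\in\Z^2_+}\big(W_k\cos(\pi\langle k,s\rangle)+W_{-k}\sin(\pi\langle k,s\rangle)\big)
\]
converges almost surely for each $s$, and has covariance $c_j$ on $S$. Thus $P_0$ and $P_1$ are the images of two product measures under the same map. By the data processing inequality, $KL(P_1,P_0)\le\frac12\sum_k\{z(\pi k)-\log(1+z(\pi k))\}$. Finally, $x-\log(1+x)\le x^2$ for $|x|\le1/2$.\qed
\end{proof}

\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:interp}}

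Set $g=h_1-h_0$. If $h_0<h_1/2$, both $c$ and its interpolant take their values in $[c(0)-Dh_1/\theta,\,c(0)]$. This suffices, since $h_1\le2^{3/2}g^{3/2}h_1^{-1/2}$.

Suppose now that $h_0\ge h_1/2$. By Assumption~\ref{A2}, the field is mean square continuous, so that \eqref{eq:schoenberg} holds. Choose $x_0$ such that $J_0\le1/2$ on $[x_0,\infty)$. For all $u>0$,
\[
\mu([u,\infty))\le2\big(c(0)-c(x_0/u)\big)\le C/(\theta u).
\]
The interpolation error of a function $\phi$ on $[h_0,h_1]$ is at most $\min\{2\sup|\phi|,\,g^2\sup|\phi''|\}$. By \eqref{eq:bessel}, the error for $h\mapsto J_0(hu)$ is at most $C(h_1u)^{-1/2}\min\{1,g^2u^2\}$, and it vanishes for $u=0$. We integrate with respect to $\mu$ over the intervals $[2^j/g,2^{j+1}/g)$. The error for $c$ is then at most
\[
C\sum_{j\in\Z}\frac{g}{\theta2^j}\Big(\frac{g}{h_12^j}\Big)^{1/2}\min\{1,4^j\}\le C\theta^{-1}g^{3/2}h_1^{-1/2}.
\]

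\subsection{Proof of Lemma~\ref{lem:stab}}

Lemma~\ref{lem:sites} with $t=1/\theta$ gives $d\theta^2\le C$. Since $\Sigma\Lambda^*(s)=\bc(s)$,
\begin{equation}\label{eq:identity}
\widehat\Lambda(s)-\Lambda^*(s)=\widetilde\Sigma^{-1}\Big(\widehat\bc(s)-\bc(s)-(\widetilde\Sigma-\Sigma)\Lambda^*(s)\Big).
\end{equation}
By \eqref{eq:excess}, $\cE_c(\widehat f)\le\|\Sigma\|_{op}\int_S\|\widehat\Lambda(s)-\Lambda^*(s)\|^2ds$. As $\|\Sigma\|_{op}\le C$ and $\|\widetilde\Sigma^{-1}\|_{op}\le2/\um$,
\[
\cE_c(\widehat f)\le C\int_S\|\widehat\bc(s)-\bc(s)\|^2ds+C\int_S\|(\widetilde\Sigma-\Sigma)\Lambda^*(s)\|^2ds.
\]
In polar coordinates around each $s_i$, the first integral is at most $2\pi d\int_0^\infty(\widehat c-c)^2(h)\,h\,dh$. For the second one, let $v\in\R^d$ and $w=\Sigma^{-1}v$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:sites} give
\[
\langle v,\Lambda^*(s)\rangle^2=\Big(\sum_iw_i\,c(\|s-s_i\|)\Big)^2\le C\sum_iw_i^2\,|c(\|s-s_i\|)|,
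\]
and therefore $\int_S\langle v,\Lambda^*(s)\rangle^2ds\le C\theta^2\|v\|^2$. Applying this to the rows of $\widetilde\Sigma-\Sigma$, we bound the second integral by $C\theta^2\|\widetilde\Sigma-\Sigma\|_F^2$. The matrix $\widetilde\Sigma$ is the Frobenius projection of $\widehat\Sigma$ onto the closed convex set of symmetric matrices with eigenvalues at least $\um/2$. This set contains $\Sigma$, so that
\[
\|\widetilde\Sigma-\Sigma\|_F^2\le\|\widehat\Sigma-\Sigma\|_F^2=\sum_{i,j}(\widehat c-c)^2(h_{ij}).
\]

\subsection{Proof of Proposition~\ref{prop:gaps}}

By scaling and translation, we may assume that $\Delta=1$ and $V=[0,\ell]^2$, with $\ell\ge4$. Let $\rho(t)$ be the distance from $t$ to $\cH$. The components of $\R_+\setminus\cH$ are called gaps.

\medskip
\noindent{\bf A first bound.} For $0\le t\le\ell-1$, the squares $[0,1]^2$ and $[t,t+1]\times[0,1]$ both meet $P$, so that $\rho(t)\le\sqrt2$. Suppose that a gap with left endpoint $h_0\le\ell/4$ has length larger than $3$. Then $t=h_0+3/2\le\ell-1$ satisfies $\rho(t)=3/2$, a contradiction. Hence $g\le3$ on $[0,\ell/4]$.

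The core of the proof is the following claim. There is an absolute constant $M_0$ such that, for every integer $M\in[M_0,\ell]$ and with $I=[M/16,M/2]$,
\begin{equation}\label{eq:claim}
\sup_I\rho\le CM^{-1/3}\qquad\text{and}\qquad\int_I\rho(t)^3\,dt\le CM^{-1/3}.
\end{equation}

\noindent{\bf Counting distances.} For $k\in\{0,\ldots,M-1\}^2$, pick $p_k\in P\cap(k+[0,1]^2)$. These points need not be distinct. Set
\[
F(\xi)=\sum_ke^{-i\langle\xi,p_k\rangle},\qquad G(\xi)=\int_{[0,M]^2}e^{-i\langle\xi,x\rangle}dx.
\]
The coordinates of the $p_k$'s lie in $[0,M]$. Lemma~\ref{lem:sieve} thus gives, for every square $U$ of side $1$,
\begin{equation}\label{eq:local}
\int_U|F|^2\le CM^2,\qquad\int_U\|\nabla F\|^2\le CM^4.
\end{equation}
Fix a smooth radial probability density $\varphi$ supported in the unit disc. Its Fourier transform $\chi$ is real and radial, with $|\chi|\le1$, $|\chi(\xi)-1|\le\|\xi\|$ and $|\chi(\xi)|\le C(1+\|\xi\|)^{-3}$. Let $0<\eps\le1$. Summing \eqref{eq:local} over a tiling of the plane gives, for $b\in\{0,1/2\}$,
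\begin{equation}\label{eq:weighted}
\int_{\|\xi\|>1}\|\xi\|^{-b}|\chi(\eps\xi)|\,|F(\xi)|^2d\xi\le CM^2\sum_{m\in\Z^2}\frac{(1+\|m\|)^{-b}}{(1+\eps\|m\|)^{3}}\le CM^2\eps^{b-2}.
\end{equation}
Let $\omega_t$ be the uniform probability measure on the circle of radius $t$ centered at $0$, whose Fourier transform is $J_0(t\|\xi\|)$. Let $\varphi_\eps=\eps^{-2}\varphi(\cdot/\eps)$. By Fourier inversion,
\[
T(t):=\int_{\R^2}J_0(t\|\xi\|)\chi(\eps\xi)|F(\xi)|^2d\xi=4\pi^2\sum_{k,l}(\omega_t*\varphi_\eps)(p_k-p_l).
\]
The function $\omega_t*\varphi_\eps$ vanishes at $x$ when $|\|x\|-t|>\eps$. Hence $T(t)=0$ whenever $\rho(t)>\eps$. Write $T=T_1+T_2$, where $T_1$ is the integral over $\|\xi\|\le1$.

\medskip
\noindent{\bf Low frequencies.} Let $t\in I$. By Fourier inversion again, and since $t\le M/2$,
\[
T_0(t):=\int_{\R^2}J_0(t\|\xi\|)|G(\xi)|^2d\xi=4\pi^2\int(M-|x_1|)(M-|x_2|)\,\omega_t(dx)\ge\pi^2M^2.
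\]
We have $|F|,|G|\le M^2$. Comparing each $p_k$ with the points of $k+[0,1]^2$, we also have $|F(\xi)-G(\xi)|\le\sqrt2M^2\|\xi\|$. Thus $|\chi(\eps\xi)|F(\xi)|^2-|G(\xi)|^2|\le CM^4\|\xi\|$, and the disc $\|\xi\|\le M^{-3/4}$ contributes at most $CM^{7/4}$ to $|T_1(t)-T_0(t)|$. Outside this disc, $|J_0(t\|\xi\|)|\le CM^{-1/8}$ by \eqref{eq:bessel}. In addition, $\int_{\|\xi\|\le1}|F|^2\le CM^2$ by \eqref{eq:local}, and $\int_{\R^2}|G|^2=4\pi^2M^2$. It follows that $|T_1(t)-T_0(t)|\le CM^{15/8}$, uniformly in $\eps$. If $M_0$ is large enough, we get $T_1\ge M^2$ on $I$, and so
\begin{equation}\label{eq:bad}
t\in I\ \text{ and }\ \rho(t)>\eps\quad\Longrightarrow\quad|T_2(t)|\ge M^2.
\end{equation}

\noindent{\bf High frequencies, uniform bound.} By \eqref{eq:bessel} and \eqref{eq:weighted} with $b=1/2$, we have $|T_2|\le CM^{3/2}\eps^{-3/2}$ on $I$. If $t\in I$ and $\rho(t)>0$, apply \eqref{eq:bad} with $\eps=\rho(t)/2\le1$. This gives $\rho(t)\le CM^{-1/3}$, which is the first part of \eqref{eq:claim}. Increasing $M_0$, we may assume that $\rho\le1$ on $I$.

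\medskip
\noindent{\bf High frequencies, mean square bound.} Let $A(u)=\int|F|^2d\omega_u$. For $u\ge1$, the annulus $\{u\le\|\xi\|\le u+1\}$ is covered by at most $Cu$ squares of side $1$. Hence, by \eqref{eq:local} and the Cauchy--Schwarz inequality,
\[
A(u)\le\int_u^{u+1}\big(A(v)+|A'(v)|\big)dv\le\frac1{2\pi u}\int_{u\le\|\xi\|\le u+1}\big(|F|^2+2|F|\,\|\nabla F\|\big)d\xi\le CM^3.
\]
The function $x\mapsto T_2(\|x\|)$ is the Fourier transform of the radial function equal to $\chi(\eps\xi)A(\|\xi\|)$ for $\|\xi\|>1$ and to $0$ elsewhere. Plancherel's formula and \eqref{eq:weighted} with $b=0$ give
\[
\int_0^\infty T_2(t)^2\,t\,dt=2\pi\int_{\|\xi\|>1}\chi(\eps\xi)^2A(\|\xi\|)^2d\xi\le CM^3\int_{\|\xi\|>1}\chi(\eps\xi)^2|F(\xi)|^2d\xi\le\frac{CM^5}{\eps^2}.
\]
By \eqref{eq:bad}, we have $T_2(t)^2t\ge M^5/16$ on the set $\{t\in I:\rho(t)>\eps\}$. This set therefore has measure at most $C\eps^{-2}$, for every $\eps\in(0,1]$. The second part of \eqref{eq:claim} follows:
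\[
\int_I\rho(t)^3dt\le\int_0^{\sup_I\rho}3\eps^2\cdot C\eps^{-2}\,d\eps\le CM^{-1/3}.
\]

\noindent{\bf Summation over scales.} Let $H_0=\max\{12,M_0\}$. For $H\in[H_0,\ell/4]$, take $M=\lfloor4H\rfloor$. The gaps that meet $[H/2,H]$ are included in $[H/2-3,H+3]\subset I$. On a gap of length $y$, the maximum of $\rho$ is $y/2$, the integral of $\rho^3$ is $y^4/32$ and the integral of $g^3$ is $y^4$. By \eqref{eq:claim},
\[
g(H)\le CH^{-1/3}\qquad\text{and}\qquad\int_{H/2}^Hg(h)^3dh\le CH^{-1/3}.
\]
We sum the second bound over the values $H=2^{-j}\ell/4\ge H_0$, $j\ge0$, which gives a bounded geometric series. For the remaining lags, which are below $H_0$, the bound $g\le3$ suffices for both assertions.

\subsection{Proof of Proposition~\ref{prop:est}}

\noindent{\bf Proof of Assertion (i).} The function $\E\widehat c_V$ is the piecewise linear interpolant of $c$ at the points of $\cH_V$, which include $0$. Let $g_V$ be the gap function of $\cH_V$. The right endpoint of the gap containing $h$ is at least $\max\{h,g_V(h)\}$. Lemma~\ref{lem:interp} thus gives, for $0<h\le r$,
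\[
|\E\widehat c_V(h)-c(h)|\le C\theta^{-1}\min\{g_V(h),\ g_V(h)^{3/2}h^{-1/2}\}.
\]
Proposition~\ref{prop:gaps} applies on $[0,r]$, because the side of $V$ is at least $4r\ge4\Delta$. It bounds the right-hand side by $C\theta^{-1}\min\{\Delta,\Delta^2/h\}$, and it gives
\[
\int_0^r(\E\widehat c_V(h)-c(h))^2\,h\,dh\le C\theta^{-2}\int_0^rg_V(h)^3dh\le C\theta^{-2}\Delta^4.
\]
By convexity, both bounds are preserved when averaging over the cells.

\medskip
\noindent{\bf Proof of Assertion (ii).} Fix $h\le r$. Each $\widehat c_V(h)$ is a convex combination, with deterministic weights, of products $X'_xX'_y$ with $x,y\in V$. Taking products of these weights, we see that $\widehat c(h)$ is a convex combination of variables of the form
\[
Z=\frac1N\sum_VX'_{x_V}X'_{y_V},\qquad x_V,y_V\in V.
\]
By Minkowski's inequality, it suffices to bound the moments of $Z-\E Z$. Let $Y\in\R^{2N}$ collect the $X'_{x_V}$'s and the $X'_{y_V}$'s, and let $\Gamma$ be its covariance matrix. Index the cells by pairs of integers. For $k\ge2$, at most $8k$ cells have an index at sup-distance $k$ from that of a given cell, and they lie at distance at least $(k-1)\theta$ from it. By \eqref{eq:decay}, the absolute row sums of $\Gamma$ are at most $2B(9+\sum_{k\ge2}8k(k-1)^{-3})$. Hence $\|\Gamma\|_{op}\le C$.

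Now $NZ$ is a quadratic form in $Y$ whose matrix has operator norm $1/2$. Therefore $Z-\E Z$ has the law of $N^{-1}\sum_{j\le2N}\lambda_j(W_j^2-1)$, where $|\lambda_j|\le C$ and the $W_j$'s are independent standard Gaussian variables. Since $\E e^{t(W_j^2-1)}\le e^{2t^2}$ for $|t|\le1/4$, Chernoff's method yields
\[
\PP\Big(|Z-\E Z|>C\big(\sqrt{x/N}+x/N\big)\Big)\le2e^{-x}\qquad\text{for all }x>0.
\]
Integrating this tail bound gives $(\E|Z-\E Z|^q)^{1/q}\le C(\sqrt{q/N}+q/N)$. We conclude with $1/N\le64r^2$.

\subsection{Proof of Theorems~\ref{thm:upper} and \ref{thm:tail}}

\noindent{\bf Proof of Theorem~\ref{thm:tail}.} By Lemma~\ref{lem:stab},
\[
\cE_c(\widehat f)\le C\left(\int_{[0,r]}\zeta^2d\nu+\int_{[0,r]}\beta^2d\nu+\int_{(r,\infty)}c^2d\nu\right).
\]
Lemma~\ref{lem:sites} gives $\int|c|\,d\nu\le Cd\theta^2$. The third integral is thus at most $Cd\theta^2\sup_{h>r}|c(h)|$.

By the same lemma and a splitting into dyadic annuli, $\sum_{j:\,0<h_{ij}\le r}(\theta/h_{ij})^2\le C\log(eR)$ for each $i$. With Proposition~\ref{prop:est}(i), this gives
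\[
\int_{[0,r]}\beta^2d\nu\le Cd\frac{\Delta^4}{\theta^2}+C\theta^2\Big(\frac\Delta\theta\Big)^4\sum_{i,j:\,0<h_{ij}\le r}\Big(\frac\theta{h_{ij}}\Big)^2\le Cd\theta^2\log(eR)\Big(\frac\Delta\theta\Big)^4.
\]

Let $W$ be the first integral. Lemma~\ref{lem:sites} gives $\nu([0,r])\le dr^2/2+C\theta^2dR^2\le Cdr^2$. By Minkowski's integral inequality and Proposition~\ref{prop:est}(ii), for all $q\ge1$,
\begin{equation}\label{eq:moment}
(\E W^q)^{1/q}\le\nu([0,r])\sup_{h\le r}\big(\E|\zeta(h)|^{2q}\big)^{1/q}\le Cdr^2(r^2q+r^4q^2).
\end{equation}
Take $q=\log(e/\delta)$, so that $r^2q\le1$. By Markov's inequality, $W\le e(\E W^q)^{1/q}\le Cdr^4q$ with probability at least $1-e^{-q}\ge1-\delta$. Since $dr^4=d\theta^2\cdot R^4\theta^2$, the theorem follows.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:upper}(ii).} Assumptions~\ref{A1}--\ref{A3} imply \eqref{eq:decay}. Apply Theorem~\ref{thm:tail} with $r=\theta$, for which the last term vanishes. The bound in expectation follows from the same decomposition and \eqref{eq:moment} with $q=1$.

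\medskip
\noindent{\bf Proof of Theorem~\ref{thm:upper}(i).} We may assume that $\eta\le1$. On $[0,\theta]$, the function $\zeta$ is piecewise linear with at most $n^2$ deterministic nodes, endpoints included. Apply Markov's inequality at each node, using Proposition~\ref{prop:est}(ii) with $q=2\log(en/\delta)$, and add the bias bound. With probability at least $1-n^2e^{-q}\ge1-\delta$, we get $|\widehat c-c|\le C\eta$ on $[0,\theta]$. Beyond $\theta$, both functions vanish. A disc of radius $\theta$ contains at most $C$ input sites, so that on this event
\[
\|\widehat\Sigma-\Sigma\|_{op}\le C\eta,\qquad\sup_s\|\widehat\bc(s)-\bc(s)\|\le C\eta,\qquad\sup_s\|\Lambda^*(s)\|\le C.
\]
If $\gamma$ is small enough, the first bound is at most $\um/2$, and then $\widetilde\Sigma=\widehat\Sigma$. The assertion follows from \eqref{eq:identity}.

\subsection{Proof of Theorem~\ref{thm:lower}}

We use Le Cam's two-point method.

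\medskip
\noindent{\bf Two admissible covariances.} Pick $\bar c\in\cC(B/2,D/2)$. By Lemma~\ref{lem:sites}, the input sites are $\kappa\theta$-separated. Fix a smooth nonzero function $\psi$ supported in $[1/4,1/2]$, with $|\psi|\le1$. For $0<w\le\kappa\theta$ and $0<\eps\le\eps_0$, where the constant $\eps_0$ is chosen below, set
\[
c_0(h)=\bar c(h)+\min\{B/2,D/8\}\,a(h/\theta),\qquad c_1(h)=c_0(h)+\eps\,\frac w\theta\,\psi(h/w).
\]
Since $\cF\bar c\ge0$, Lemma~\ref{lem:askey} gives $\cF c_0(\xi)\ge\gamma\theta^2(1+\theta\|\xi\|)^{-3}$. The function $\psi(\|\cdot\|)$ is smooth and compactly supported, so that $|\cF\psi(\xi)|\le C(1+\|\xi\|)^{-5}$. Hence $z=\cF c_1/\cF c_0-1$ satisfies
\begin{equation}\label{eq:ratio}
|z(\xi)|\le C\eps\Big(\frac w\theta\Big)^3\frac{(1+\theta\|\xi\|)^3}{(1+w\|\xi\|)^5}\le\frac{C\eps}{(1+w\|\xi\|)^2}.
\end{equation}
Choose $\eps_0\le D/16$ small enough to have $|z|\le1/2$. Then $\cF c_1>0$, and $c_1$ is a covariance. We have $c_0(0)\le B$, $c_0(0)-c_0(h)\le3Dh/(4\theta)$ and $|c_1(h)-c_0(h)|\le4\eps h/\theta$. The two covariances coincide at $0$ and on $[w,\infty)$, so they define the same matrix $\Sigma$, which dominates that of $\bar c$. Therefore both belong to $\cC(B,D)$. By Lemma~\ref{lem:kl} and \eqref{eq:ratio},
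\begin{equation}\label{eq:klbound}
KL(P_1,P_0)\le C\eps^2\sum_{k\in\Z^2}(1+w\|k\|)^{-4}\le C\eps^2/w^2.
\end{equation}

\noindent{\bf Reduction to a test.} The input $\bX$ has the law $\mathcal N(0,\Sigma)$ under both covariances. By \eqref{eq:excess}, $\cE_{c_0}(f)$ and $\cE_{c_1}(f)$ are the squared distances from $f$ to the two optimal rules in one and the same space $L^2(ds\otimes\mathcal N(0,\Sigma))$. With obvious notation, the squared distance between these optimal rules is
\[
\Theta=\int_S(\bc_1(s)-\bc_0(s))^\top\Sigma^{-1}(\bc_1(s)-\bc_0(s))\,ds.
\]
Each $s_i$ is the center of a quarter disc of radius $1/2$ included in $S$. Since $\|\Sigma\|_{op}\le C$,
\[
\Theta\ge\frac{d}{\|\Sigma\|_{op}}\,\frac\pi2\int_0^\infty(c_1-c_0)^2(h)\,h\,dh\ge\gamma\,d\theta^2\,\eps^2(w/\theta)^4.
\]
Let $E$ be the set of training samples for which $\cE_{c_0}(f)\ge\Theta/4$. On its complement, $\cE_{c_1}(f)\ge\Theta/4$ by the triangle inequality. The Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsy} gives $P_0(E)+P_1(E^c)\ge\frac12e^{-KL(P_1,P_0)}$. Hence
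\begin{equation}\label{eq:test}
\max_{j=0,1}P_j\big(\cE_{c_j}(f)\ge\Theta/4\big)\ge\tfrac14e^{-KL(P_1,P_0)}.
\end{equation}

\noindent{\bf First term.} Take $w=\kappa\theta$ and $\eps^2=\min\{\eps_0^2,\gamma_0\theta^2\log(1/\delta)\}$. By \eqref{eq:klbound}, we can choose the constant $\gamma_0$ so that $KL(P_1,P_0)\le\frac14\log(1/\delta)$. The right-hand side of \eqref{eq:test} is then at least $\delta^{1/4}/4$, which exceeds $\delta$ because $\delta\le1/8$. Moreover, $\Theta\ge\gamma d\theta^2\min\{1,\theta^2\log(1/\delta)\}$.

\medskip
\noindent{\bf Second term.} Take $w=\min\{\kappa\theta,\underline\Delta\}$ and $\eps=\eps_0$. The two covariances coincide at all the observed lags, so that $P_0=P_1$. The right-hand side of \eqref{eq:test} equals $1/4>\delta$, and $\Theta\ge\gamma d\theta^2\min\{1,(\underline\Delta/\theta)^4\}$. The larger of the two lower bounds gives the theorem.

\subsection{Proof of Corollaries~\ref{cor:minimax} and \ref{cor:false} and of Remark~\ref{rem:aniso}}\label{app:cor}

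\noindent{\bf Proof of Corollary~\ref{cor:minimax}.} The lower bound is Theorem~\ref{thm:lower}. If $\Delta\le\theta$ and $\theta^2\log(e/\delta)\le1$, the upper bound follows from Theorem~\ref{thm:upper}(ii), in which the term in braces is at most $2$. Otherwise, the minimum in the statement is bounded below by a constant depending on $Q$. It then suffices to use the rule $f=0$, whose excess risk is $\int_S\bc(s)^\top\Sigma^{-1}\bc(s)\,ds\le\pi B^2d\theta^2/\um$.

\medskip
\noindent{\bf Proof of Corollary~\ref{cor:false}.} Take $\theta=1/4$, $\bar c=a(\cdot/\theta)$, $B=2$, $D=4$, $\um=1$ and $\delta=1/8$. The covariances $c_0$ and $c_1$ used for the first term above depend neither on $n$ nor on the training sites, and \eqref{eq:test} gives the stated bound.

It remains to check the assumptions of \cite{SCC}. The fields are centered, Gaussian, stationary and isotropic. The covariances are bounded and of class $\mathcal C^1$ on $\R_+$, and they vanish beyond $1/4<\sqrt2-1/2$. Their spectral densities $\Phi_j=\cF c_j/(4\pi^2)$ are positive, so that they are strictly positive definite. As $\Phi_j(u)=O(\|u\|^{-3})$, Poisson's formula applies and gives
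\[
\sum_{k\in\Z^2}\Phi_j(u+2\pi k)=\frac1{4\pi^2}\sum_{m\in\Z^2}c_j(\|m\|)e^{-i\langle m,u\rangle}=\frac{c_j(0)}{4\pi^2}.
\]
This sum is bounded above and below, as Assumption~5 of \cite{SCC} requires. Finally, $\Sigma$ is the scalar $3/2$. Since \eqref{eq:scc} tends to zero as $n\to\infty$, Theorem~1 of \cite{SCC} with $\delta=1/8$ contradicts the lower bound.

\medskip
\noindent{\bf Proof of Remark~\ref{rem:aniso}.} For $x\in\R^2$, set
\[
K_0(x)=a(\|x\|/\theta)\Big(1+\frac\Delta\theta\Big),\qquad K_1(x)=a(\|x\|/\theta)\Big(1+\frac\Delta\theta\cos\frac{2\pi x_1}\Delta\Big).
\]
As products of covariances, both are stationary covariances. They have range $\theta$ and Lipschitz constant $O(1/\theta)$. They coincide on $\Delta\Z^2$, so that $P_0=P_1$. For $\theta$-separated input sites, $\Sigma$ is $1+\Delta/\theta$ times the identity in both cases. On $[-\theta/2,\theta/2]^2$, the function $a(\|x\|/\theta)$ is bounded below and the cosine runs through at least one period. Hence the integral of $(K_1-K_0)^2$ over each quadrant is at least $\gamma\theta^2(\Delta/\theta)^2$. It follows that $\Theta\ge\gamma d\theta^2(\Delta/\theta)^2$, and \eqref{eq:test} concludes the proof.

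\section{Additional Comments}

\noindent{\bf Estimation in the hybrid regime.} Nonparametric covariance estimation from irregular sites was studied asymptotically by Hall and Patil \cite{HP}. Kartsioukas, Stoev and Hsing \cite{KSH} estimate the spectral density from deterministic irregular sites, without isotropy. Their discretization bias is of the order of the mesh for Lipschitz covariances, in agreement with Remark~\ref{rem:aniso}, and they obtain minimax rates on grids. Wang and Ghosh \cite{WG} prove the consistency of a sieve estimator of an isotropic covariance in a growing domain. These results concern estimation. We know of no earlier matching upper and lower bounds for the excess risk \eqref{eq:excess}.

\medskip
\noindent{\bf Dense input sites.} When the input sites themselves become dense, Kriging with a wrong or estimated covariance can be asymptotically efficient \cite{Stein,PY}. This does not conflict with Corollary~\ref{cor:false}. In that setting only the high frequencies of the field matter, whereas under Assumption~\ref{A4} the predictor depends on the covariance at lags comparable to the range.

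\end{document}
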